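# Model Predictive Control from a Single Demonstration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many expert queries are needed to imitate model predictive control (MPC) of a constrained linear system. The Forward-Switch algorithm of Ahn, Mhammedi, Mania, Hong and Jadbabaie uses $\widetilde O(\tau\ln|\Pi|/(\varepsilon\delta^2))$ queries, where $\tau$ is the settling time and $\Pi$ is a model class containing the expert. Its output is safe and $O(\tau\varepsilon)$-suboptimal on a $1-\delta$ fraction of initial states. We show that one query is typically enough. For every plant with an invertible state matrix and linearly independent actuators, all polytopic constraints, every horizon, and almost every quadratic cost, the LQR gain and the expert's input at one chosen state determine the MPC law exactly on its whole feasible domain. The reconstruction is in closed form and needs no model class. For arbitrary plants and costs with $d_u\ge3$ inputs, we prove that the minimax number of queries is $\Theta(\tau d_u^2/\delta)$ when the horizon is long and the required accuracy is high. Revealing optimal values does not remove the factor $1/\delta$, whereas revealing Lagrange multipliers reduces the count to at most $d_u$.

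## 1 Introduction

MPC handles state and input constraints by solving an optimization problem at each time step. Imitation learning treats this optimizer as an expert and tries to reproduce its feedback law from a limited number of queries.

Ahn et al. [1] gave an end-to-end guarantee for constrained linear systems. Their method, Forward-Switch, runs forward training [18] until the state enters the terminal set and then applies the linear quadratic regulator (LQR). Given a finite class $\Pi$ containing the expert, their Theorems 4.3 and 4.4 establish constraint satisfaction, stability and a cost gap of $O(\tau\varepsilon)$, with probability $1-O(\delta)$ over the initial state.

The best later bound that we know of for this task follows from Foster, Block and Misra [7]. For a deterministic expert in $\Pi$, behavior cloning reproduces a $1-\delta$ fraction of trajectories from $O(\ln|\Pi|/\delta)$ demonstrated ones. Li and Zhang [13] show that interaction can save queries when mistakes are recoverable, but their count also grows inversely with the target error. Pfrommer et al. [17] study imitation of a smoothed MPC expert. Castellano, Pan and Mallada [4, 16] obtain guarantees at all states from data that cover the state space.

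These results make little use of what Forward-Switch already requires: the dynamics, the constraints and the LQR gain. We show that this information nearly determines the expert. The table compares the query counts at constant confidence.

| Result | Expert queries | Needs $\Pi$ | Safe and stabilizing from | Cost gap |
|---|---|---|---|---|
| Ahn et al. [1] | $\widetilde O(\tau\ln\lvert\Pi\rvert/(\varepsilon\delta^2))$ | yes | mass $1-\delta$ | $O(\tau\varepsilon)$ on mass $1-\delta$ |
| Foster et al. [7] | $O(\tau\ln\lvert\Pi\rvert/\delta)$ | yes | mass $1-\delta$ | $0$ on mass $1-\delta$ |
| Theorem 3.3 | at most $1$ | no | every feasible state | $0$ everywhere |
| Theorems 4.1(a), 4.2 | $\Theta(\tau d_u^2/\delta)$ | no | every feasible state | $0$ on mass $1-\delta$ |

Our contributions are the following.

- We give a method, PROBE, that recovers the MPC law from one query under a condition the learner can check. With two or more inputs, this query is necessary.
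- We show that one query suffices for almost every cost on each fixed plant with invertible $A$ and full column rank $B$. The plant and constraints need not be generic. Invertibility of $A$ holds for every zero-order-hold discretization of a continuous-time linear system.
- We treat all remaining systems and prove a lower bound against learners that query arbitrary states adaptively. Ahn et al. ask whether the values of demonstrations can help. In the worst case values leave the dependence on $\delta$ unchanged, while multipliers remove it.

Our approach belongs to inverse optimal control. The symmetry relation that we use is a discrete-time form of a condition of Jameson and Kreindler [8]. Zanon and Bemporad [22] design MPC costs that match a prescribed gain, and Jin, Li and Fridovich-Keil [9] study identifiability of unconstrained receding-horizon LQR. Costs of constrained problems are commonly fitted to optimality conditions [10, 15], and Fatemi et al. [6] prove tight generalization bounds for such fits on random data. The upper bounds of Section 4 adapt these known methods. The main new results are the one-query theorem and the interactive lower bound.

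## 2 Background on Constrained Linear MPC

Consider
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathcal X\subset\mathbb R^{d_x},\quad u_t\in\mathcal U\subset\mathbb R^{d_u},$$
where $(A,B)$ is stabilizable and $\mathcal X,\mathcal U$ are compact polytopes with the origin in their interiors. The stage cost is $x^\top Qx+u^\top Ru$ with $Q,R\succ0$. The stabilizing Riccati solution $P$ and the LQR gain $K$ satisfy
$$S^\star:=R+B^\top PB,\qquad S^\star K=-B^\top PA,\qquad P=Q+A^\top PA-K^\top S^\star K. \tag{2.1}$$
Write $A_K=A+BK$, and let $\mathcal O$ be the set of states from which LQR never violates a constraint. As in [1], MPC uses a horizon $N\ge1$, terminal cost $x^\top Px$ and terminal set $\mathcal O$. We denote its feasible domain by $\mathcal X_0$ and its feedback law by $\pi^\star$.

**MPC as a Correction to LQR:** Following Rossiter, Kouvaritakis and Rice [19], put $u_t=Kx_t+v_t$. A *plan* is a vector $z=(v_0,\dots,v_{N-1})$, extended by $v_t=0$ for $t\ge N$. Write $\langle z,z'\rangle_S=\sum_t v_t^\top Sv_t'$ and $\|z\|_S^2=\langle z,z\rangle_S$. By (2.1),
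$$x_t^\top Qx_t+u_t^\top Ru_t=x_t^\top Px_t-x_{t+1}^\top Px_{t+1}+v_t^\top S^\star v_t. \tag{2.2}$$
Hence the MPC objective equals $x_0^\top Px_0+\|z\|_{S^\star}^2$.

**Constraints:** Write $\mathcal X\times\mathcal U=\{(x,u):a_j^\top x+b_j^\top u\le1\text{ for all }j\}$. Each expression $a_j^\top x_t+b_j^\top u_t$, with $t\ge0$, is a linear functional of $(x_0,u_0,u_1,\dots)$. Let $\Psi$ be the set of these functionals, with duplicates identified. It depends on neither the cost nor the horizon.

Along a plan, each $\psi\in\Psi$ has the form
$$\psi=n_\psi^\top x_0+G_\psi^\top z.$$
Let $g_\psi\in\mathbb R^{d_u}$ be the block of $G_\psi$ that multiplies $v_0$. Then $\mathcal O=\{x:n_\psi^\top x\le1\ \forall\psi\}$, and the feasible state–plan pairs form the set
$$\mathcal C=\{(x,z):n_\psi^\top x+G_\psi^\top z\le1\ \forall\psi\}.$$
Since $A_K$ is stable, only finitely many $(n_\psi,G_\psi)$ exceed any given positive norm. Thus $\mathcal O$ and $\mathcal C$ are compact polytopes with the origin in their interiors. Let $\varrho$ be the largest norm of a point of $\mathcal C$.

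For $S\succ0$ and $x\in\mathcal X_0$, define
$$z_S(x)=\operatorname*{argmin}_{z:\,(x,z)\in\mathcal C}\|z\|_S^2,\qquad \pi_S(x)=Kx+[z_S(x)]_0 .$$
Then $\pi^\star=\pi_{S^\star}$, and rescaling $S$ does not change $\pi_S$. Let $\kappa$ bound the condition number of $S^\star$, and choose the unit of cost so that $S^\star\in\Theta:=\{S:I\preceq S\preceq\kappa I\}$. For a controller $\pi$, let $\mathbf v_\pi(x_0)=(u_t-Kx_t)_{t\ge0}$ be its closed-loop corrections, measured in the $\ell^2$ norm.

The next lemma collects standard facts. Its proof is in Appendix A.1.

**Lemma 2.1.** *Let $S,S'\succ0$ and $x\in\mathcal X_0$.*

1. *Started at $x$, the controller $\pi_S$ stays in $\mathcal X_0$, satisfies all constraints, and enters $\mathcal O$, where it equals LQR. The entry time is bounded uniformly over $x\in\mathcal X_0$ and $S\in\Theta$. Moreover, $\|\mathbf v_{\pi_S}(x)\|_S\le\|z_S(x)\|_S$.*
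2. *If $S\succeq I$, then $\|z_S(x)-z_{S'}(x)\|\le\varrho\|S-S'\|$.*
3. *There is a constant $\Gamma$, depending only on $A,B,K,\mathcal C,\kappa$, such that $\|\mathbf v_{\pi_S}(x)-\mathbf v_{\pi_{S'}}(x)\|\le\Gamma\|S-S'\|$ for $S,S'\in\Theta$.*

**The Learning Problem:** The learner knows $A,B,\mathcal X,\mathcal U$ and $K$, all of which Forward-Switch uses. It also knows $N$ and the bound $\kappa$, which may be arbitrarily crude. It does not know $Q,R$ or $P$; if it knew the cost, demonstrations would carry no information. A *query* at a chosen state $x$ returns only $\pi^\star(x)$, as in [1]. We count queries, and not the learner's offline computation.

When $d_u=1$, the matrix $S^\star$ is a scalar, so no query is needed. With more inputs, $K$ leaves the law undetermined, as Proposition 3.4 will show.

## 3 Imitating MPC with One Query

The method rests on two observations. Just outside a facet of $\mathcal O$, the expert's correction is parallel to $(S^\star)^{-1}g$ for a known vector $g$. The Riccati equation then extends this one direction to the whole matrix.

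### 3.1 PROBE: Recovering the Expert in Closed Form

Suppose $A$ is invertible, and define the known matrix $D=-KA^{-1}B$. By (2.1), $S^\star D=B^\top PB$ is symmetric. Therefore
$$S^\star D=D^\top S^\star. \tag{3.1}$$
For a $d_u\times d_u$ matrix $M$, let $\operatorname{Kr}(M,g)=[\,g,\ Mg,\ \dots,\ M^{d_u-1}g\,]$.

**Definition 3.1 (Regular Problem).** The problem is *regular* if $A$ is invertible and there are $\bar x\in\mathcal O$ and $\psi\in\Psi$ such that

- $\psi$ is the only element of $\Psi$ with $n_\psi^\top\bar x=1$, and
- $\operatorname{Kr}(D^\top,g_\psi)$ is invertible.

The learner can check regularity without querying, by going through the facets of $\mathcal O$.

> **PROBE.** Take $\bar x,\psi$ as in Definition 3.1.
>
> **Choice of state:** Set
> $$\gamma=1-\max\Big\{0,\sup_{\psi'\ne\psi}n_{\psi'}^\top\bar x\Big\},\qquad L=\max_{\psi'\in\Psi}\max\{\|n_{\psi'}\|,\|G_{\psi'}\|\},$$
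> $$r=\frac{\gamma}{L+L^2\sqrt\kappa/\|G_\psi\|},\qquad x^\circ=\bar x+\frac r2\,\frac{n_\psi}{\|n_\psi\|}.$$
>
> **Query:** Obtain $\pi^\star(x^\circ)$ and put $y=Kx^\circ-\pi^\star(x^\circ)$.
>
> **Output:** The controller $\pi_{\hat S}$, where $\hat S=\operatorname{Kr}(D^\top,g_\psi)\operatorname{Kr}(D,y)^{-1}$.

Here $\gamma>0$, because only finitely many of the numbers $n_{\psi'}^\top\bar x$ exceed $1/2$.

**Proposition 3.1.** *Suppose the problem is regular and $\|x-x^\circ\|<r/2$. Then $x\in\mathcal X_0$, and the formula for $\hat S$, applied to $y=Kx-\pi^\star(x)$, gives a positive multiple of $S^\star$.*

*Proof.* Put $\eta=n_\psi^\top x-1$ and $H=I_N\otimes S^\star$. We have $\|x-\bar x\|<r$ and $0<\eta\le Lr$.

First impose only the constraint $\psi$, which reads $G_\psi^\top z\le-\eta$. The minimizer of $z^\top Hz$ is
$$z=-\lambda H^{-1}G_\psi,\qquad \lambda=\frac{\eta}{G_\psi^\top H^{-1}G_\psi}>0 .$$
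Comparison with $-\eta G_\psi/\|G_\psi\|^2$ gives $\|z\|\le\|z\|_{S^\star}\le\sqrt\kappa\,\eta/\|G_\psi\|$. Every other constraint therefore holds:
$$n_{\psi'}^\top x+G_{\psi'}^\top z\le1-\gamma+Lr+L^2r\sqrt\kappa/\|G_\psi\|=1 .$$
So $x$ is feasible and $z$ is the expert's plan. Its first block gives $S^\star y=\lambda g_\psi$.

By (3.1), $S^\star D^ky=\lambda(D^\top)^kg_\psi$ for every $k\ge0$. Hence
$$S^\star\operatorname{Kr}(D,y)=\lambda\operatorname{Kr}(D^\top,g_\psi).$$
It follows that $\operatorname{Kr}(D,y)$ is invertible and $\hat S=S^\star/\lambda$. ∎

**An Example:** Let $A=B=I_2$, $\mathcal X=[-10,10]^2$ and $\mathcal U=\{\|u\|_1\le1\}$. For all $s_1,s_2>0$, the weights $Q=\operatorname{diag}(s_1/4,s_2/16)$ and $R=\operatorname{diag}(s_1/2,3s_2/4)$ give the same gain $K=-\operatorname{diag}(1/2,1/4)$, with $S^\star=\operatorname{diag}(s_1,s_2)$. At $\bar x=(-1,-2)$ exactly one constraint is tight, and $g_\psi=(1,1)$. A query at $(1+\eta)\bar x$, for small $\eta>0$, gives $y=\eta(s_2,s_1)/(s_1+s_2)$. The output $\hat S=\operatorname{diag}(1/y_1,1/y_2)$ is proportional to $S^\star$.

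### 3.2 Regularity for Almost Every Cost

Physical plants have structural zeros, and their constraints are often boxes. We therefore fix the plant and the constraints and vary only the cost.

**Theorem 3.2.** *Fix $A,B,\mathcal X,\mathcal U$ with $A$ invertible and $B$ of full column rank. For all positive definite $(Q,R)$ outside a set of Lebesgue measure zero, and for every $N$, either the problem is regular or $\mathcal X_0=\mathcal O$.*

The proof treats the entries of $K$ as indeterminates. The characteristic polynomial of $D$ is then irreducible, so every nonzero $g_\psi$ has an invertible Krylov matrix. We then show that LQR gains satisfy no nontrivial polynomial identity. The details are in Appendix A.2.

### 3.3 Performance Guarantees

We can now state the main result.

**Theorem 3.3 (One Query Suffices).** *Fix $A,B,\mathcal X,\mathcal U$ with $A$ invertible and $B$ of full column rank. For almost every $(Q,R)$ and every horizon $N$, a deterministic learner making at most one query outputs a controller $\hat\pi$ with*
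$$\hat\pi(x)=\pi^\star(x)\qquad\text{for all }x\in\mathcal X_0 .$$
*In particular, from every feasible initial state, $\hat\pi$ satisfies all constraints, drives the state to the origin, and incurs exactly the cost of MPC over every time horizon. The same holds for every regular problem.*

*Proof.* If $\mathcal X_0=\mathcal O$, then $\pi^\star(x)=Kx$ on $\mathcal X_0$ and no query is needed. Otherwise Theorem 3.2 gives regularity, and Proposition 3.1 gives $\pi_{\hat S}=\pi^\star$. The remaining claims follow from Lemma 2.1. ∎

The query cannot be dispensed with.

**Proposition 3.4.** *If the problem is regular and $d_u\ge2$, there are costs arbitrarily close to $(Q,R)$ with the same gain $K$ and a different MPC law.*

*Proof.* For small $s>0$, set
$$S'=S^\star+sB^\top PB,\qquad P'=P+sPB(S^\star)^{-1}B^\top P .$$
Then $B^\top P'A=-S'K$. The weights $R'=S'-B^\top P'B$ and $Q'=P'-A^\top P'A+K^\top S'K$ tend to $R$ and $Q$ as $s\to0$, so they are positive definite. They satisfy (2.1) with the stabilizing gain $K$.

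Regularity and $d_u\ge2$ imply that $D$ is not a multiple of $I$. Thus $S'=S^\star(I+sD)$ is not proportional to $S^\star$. Given a common bound $\kappa$, PROBE queries the same state for both experts and returns different matrices. Their replies must therefore differ. ∎

**Remark 3.2 (Explicit Controllers).** Evaluating $\pi_{\hat S}$ directly means solving a quadratic program. Since it equals the expert, any method for building an explicit controller can be run against it, with unchanged guarantees and no further queries. In particular, suppose as in [1] that a finite class $\Pi$ contains $\pi^\star$. The learner can then return a member of $\Pi$ that is exact on $\mathcal X_0$. Such a class also supplies $\kappa$: for each member that is an MPC law with gain $K$, fix a cost that generates it, and take the largest resulting condition number.

**Remark 3.3 (Robust MPC as the Expert).** Ahn et al. query the tube controller of [14] and measure cost against nominal MPC with tightened constraints. Let $\mathcal X,\mathcal U$ be those tightened sets, and let $\Delta$ be the cross-section of the tube. The reply at $x^\circ$ is $\pi^\star(x)+K(x^\circ-x)$ for some $x\in x^\circ-\Delta$, so PROBE computes $y=Kx-\pi^\star(x)$. If the problem is regular and $\Delta$ lies in the open ball of radius $r/2$, Proposition 3.1 applies. One query to the robust expert then recovers their benchmark exactly.

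**Remark 3.4 (Inexact Replies).** The matrix $\hat S$ depends smoothly on $y$ near its true value. If the reply has a sufficiently small error $\xi$, the symmetric part of $\lambda\hat S$ is positive definite and within $O(\|\xi\|)$ of $S^\star$. By Lemma 2.1, the resulting controller is still safe and stabilizing on all of $\mathcal X_0$, and it is uniformly within $O(\|\xi\|)$ of the expert. The hidden constant depends on $r$ and on the conditioning of the Krylov matrix.

## 4 The Sample Complexity for Arbitrary Systems

We now drop the assumptions of invertibility, rank and genericity. Initial states are drawn from a distribution $\mathcal D$ on $\mathcal X_0$, from which the expert reaches $\mathcal O$ within $\tau$ steps. A full expert trajectory thus costs at most $\tau$ queries.

**Definition 4.1 (Accuracy).** A controller $\pi$ *$\varepsilon$-imitates* $\pi'$ from $x_0$ if its trajectory satisfies all constraints and $\|\mathbf v_\pi(x_0)-\mathbf v_{\pi'}(x_0)\|\le\varepsilon$. It is *$(\varepsilon,\delta)$-accurate* if it $\varepsilon$-imitates $\pi^\star$ with probability at least $1-\delta$ over $x_0\sim\mathcal D$.

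A trajectory that $\varepsilon$-imitates the expert converges to the origin. By (2.2) and Lemma 2.1, its infinite-horizon cost exceeds the expert's by at most $\kappa\varepsilon(2\varrho+\varepsilon)$.

We say that the expert *follows its plans* if, along its trajectories from $\mathcal D$, each plan is the shift of the previous one. This holds when $N$ is long enough for MPC to solve the infinite-horizon constrained problem [20].

### 4.1 Upper and Lower Bounds

**Theorem 4.1.** *Let $p=d_u(d_u+1)/2$ and $\delta,\beta\in(0,1)$. There are learners that output a controller $\pi_{\hat S}$, safe and stabilizing on all of $\mathcal X_0$, with the following guarantees at confidence $1-\beta$.*

*(a) If the expert follows its plans, the output is $(0,\delta)$-accurate after*
$$O\!\left(\tau\,\frac{p+\ln(1/\beta)}{\delta}\right)$$
*queries. The learner solves one convex program.*

*(b) For any horizon and any $\varepsilon>0$, the output is $(\varepsilon,\delta)$-accurate after at most*
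$$\tau\left\lceil\frac{p\ln(1+2\kappa\Gamma/\varepsilon)+\ln(1/\beta)}{\delta}\right\rceil$$
*queries.*

The proof is in Appendix A.3. Part (a) uses the scenario argument [3, 6] in the stable-compression form of [2]. Part (b) searches a net and is not computationally efficient. Its factor $\ln\Gamma$ can grow linearly with the entry-time bound of Lemma 2.1.

Both learners are passive. Theorem 3.3 might suggest that choosing the states always does much better. The next result shows that it does not.

**Theorem 4.2.** *Let $d_u\ge3$, $m=\lfloor d_u/3\rfloor$, $\tau\ge1$, $0<\delta\le1/64$ and $0\le\varepsilon\le\delta^2/(d_u\tau^2)$. There are a plant with $d_x=4\tau+d_u$, polytopic constraints, a distribution $\mathcal D$, and a finite family of costs with a common gain $K$ and $\kappa=3$, such that the following hold for $N=\tau$.*

*Every expert in the family follows its plans and reaches $\mathcal O$ within $\tau$ steps. Any randomized, adaptive learner that returns an $(\varepsilon,\delta)$-accurate controller with probability at least $1/2$ for each of these experts needs a budget of at least*
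$$\frac{m^2\tau}{128\,\delta}$$
*queries. If each query also reveals the entire plan and the optimal value, it needs at least $m^2/(128\delta)$.*

*Both bounds remain true if $\varepsilon$-imitation is replaced by constraint satisfaction and a cost gap of at most $\varepsilon^2$.*

Thus Theorem 4.1(a) is optimal in $\tau$, $d_u$ and $\delta$ simultaneously. The construction, given in Appendix A.4, embeds many copies of Dasgupta's hard instance for active learning of halfplanes [5] in an MPC problem. Its matrix $A$ is singular, and its number of constraints grows with $1/\delta$.

### 4.2 Learning from Multipliers

Lagrange multipliers remove the dependence on $\delta$ for every system. The argument is a span test of the kind used in "knows what it knows" learning [12].

**Proposition 4.3.** *If a query returns the optimal plan and its Lagrange multipliers, then at most $d_u$ queries determine $\pi^\star$ on all of $\mathcal X_0$.*

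*Proof.* The stationarity condition $2(I_N\otimes S^\star)z+\sum_\psi\lambda_\psi G_\psi=0$ reveals $S^\star v_t$ for each block of the plan. Let $W$ be the span of all blocks seen so far, and choose $\hat S\succ0$ with $\hat Sv=S^\star v$ for all $v\in W$.

For $z\in W^N$, the objectives defined by $\hat S$ and $S^\star$ have the same gradient at $z$. Such a plan is therefore optimal for one exactly when it is optimal for the other.

If $z_{\hat S}(x)\in W^N$ for all $x\in\mathcal X_0$, then $\pi_{\hat S}=\pi^\star$. Otherwise, query a state where this fails. The expert's plan there is not in $W^N$, since it would then equal $z_{\hat S}(x)$. So $\dim W$ increases, which can happen at most $d_u$ times. ∎

We make no claim about the time needed to find these states.

### 4.3 Returning a Controller from a Model Class

The output of Theorem 4.1 can be converted to a member of a given class without further queries.

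**Proposition 4.4.** *Let $\Pi$ be a finite class containing $\pi^\star$, and let $\pi_{\hat S}$ be $(\varepsilon,\delta)$-accurate. Draw $n\ge3\ln(|\Pi|/\beta)/\delta$ fresh initial states, and choose a $\pi\in\Pi$ that $\varepsilon$-imitates $\pi_{\hat S}$ from the most of them. With probability at least $1-\beta$, the controller $\pi$ is $(2\varepsilon,5\delta)$-accurate.*

*Proof.* The expert fails to $\varepsilon$-imitate $\pi_{\hat S}$ with probability at most $\delta$. By Chernoff's bounds, outside an event of probability $|\Pi|e^{-n\delta/3}$, its empirical failure rate is below $2\delta$, and every member with failure probability above $4\delta$ has empirical rate above $2\delta$. The chosen controller thus fails with probability at most $4\delta$. The triangle inequality and a union bound finish the proof. ∎

## 5 Conclusion

The LQR gain that Forward-Switch uses near the origin also determines most of the MPC law far from it. For plants with invertible $A$ and full column rank $B$, and for almost every cost, one query supplies the rest. In the worst case over all systems with long horizons, order $\tau d_u^2/\delta$ queries are necessary and sufficient for exact imitation on a $1-\delta$ fraction of initial states.

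These results rely on a known linear model and a quadratic cost. It remains open whether the logarithmic factor in Theorem 4.1(b) is needed. It would also be useful to know how best to spread several queries over the facets of $\mathcal O$ when replies are noisy.

## A Deferred Proofs

### A.1 Proof of Lemma 2.1

**Part 1.** After rescaling $S$ and enlarging $\kappa$ if necessary, assume $S\in\Theta$. The shift of a feasible plan is feasible at the next state. This gives constraint satisfaction and
$$\|z_S(x_{t+1})\|_S^2\le\|z_S(x_t)\|_S^2-v_t^\top Sv_t .$$
Summing yields $\|\mathbf v_{\pi_S}(x)\|_S\le\|z_S(x)\|_S\le\sqrt\kappa\varrho$. Since $x_{t+1}=A_Kx_t+Bv_t$, Young's convolution inequality gives
$$\Big(\sum_t\|x_t\|^2\Big)^{1/2}\le\Big(\sum_t\|A_K^t\|\Big)\big(1+\sqrt\kappa\|B\|\big)\varrho .$$
The set $\mathcal O$ contains a ball around the origin, so the state enters it within a uniformly bounded time $T$. On $\mathcal O$ the zero plan is feasible, hence optimal.

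**Part 2.** Let $z=z_S(x)$ and $z'=z_{S'}(x)$. Optimality gives $\langle z,z'-z\rangle_S\ge0$ and $\langle z',z-z'\rangle_{S'}\ge0$. Adding these,
$$\|z-z'\|^2\le\|z-z'\|_S^2\le\langle z',z-z'\rangle_{S'-S}\le\varrho\|S-S'\|\,\|z-z'\| .$$

**Part 3.** Write $\mathcal C=\{Ex+Gz\le\mathbf 1\}$ with finitely many rows. By the optimality conditions and Carathéodory's theorem, each $x$ has an index set $J$ such that $G_J$ has full row rank, $z_S(x)$ minimizes $\|z\|_S$ subject to $G_Jz=\mathbf 1-E_Jx$, and the multipliers are nonnegative.

For fixed $J$, this minimizer is affine in $x$. Comparison with the pseudoinverse solution bounds its Lipschitz constant by $\sqrt\kappa\|G_J^+E_J\|$. The states where it is feasible with nonnegative multipliers form a polyhedron, and these finitely many polyhedra cover the convex set $\mathcal X_0$. Hence $z_S$ is $\Lambda$-Lipschitz, with one $\Lambda$ for all $S\in\Theta$.

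Along the two closed loops, Part 2 now gives
$$\|v_t-v_t'\|\le\Lambda\|x_t-x_t'\|+\varrho\|S-S'\|,$$
$$\|x_{t+1}-x_{t+1}'\|\le\|A_K\|\|x_t-x_t'\|+\|B\|\|v_t-v_t'\| .$$
Both correction sequences vanish from time $T$ on. Induction over $t<T$ proves the claim. ∎

### A.2 Proof of Theorem 3.2

Let $\psi$ be any linear functional of $x_0$ and finitely many inputs, and let $K$ be any $d_u\times d_x$ matrix. Extend the notation of Section 2 as follows.

- $n_\psi(K)^\top x$ is the value of $\psi$ when $x_0=x$ and $u_t=Kx_t$ for all $t$.
- $g_\psi(K)^\top v$ is its value when $x_0=0$, $u_0=v$ and $u_t=Kx_t$ for $t\ge1$.

Both vectors are polynomial in $K$, linear in $\psi$, and independent of $N$. Write $D(K)=-KA^{-1}B$, and fix a matrix $B^+$ with $B^+B=I$.

**Lemma A.1.** *If $\psi\ne0$, then $n_\psi(K)$ is not identically zero. If $\psi$ depends on the inputs, then $g_\psi(K)$ is not identically zero.*

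*Proof.* If $\psi=\nu^\top x_0$, then $n_\psi=\nu$. Otherwise write $\psi=\nu^\top x_0+\sum_{t\le k}\gamma_t^\top u_t$ with $\gamma_k\ne0$, and take $K=\lambda B^+$.

On the first trajectory, $u_t=\lambda B^+(A+\lambda BB^+)^tx$ equals $\lambda^{t+1}B^+x$ plus terms of lower degree in $\lambda$. On the second, $u_t$ equals $\lambda^tv$ plus terms of lower degree. Thus the coefficient of $\lambda^{k+1}$ in $n_\psi$ is $(B^+)^\top\gamma_k\ne0$, and the coefficient of $\lambda^k$ in $g_\psi$ is $\gamma_k\ne0$. ∎

**Lemma A.2.** *If $g(K)$ is a nonzero polynomial vector, then $\det\operatorname{Kr}(D(K)^\top,g(K))$ is a nonzero polynomial.*

*Proof.* The matrix $A^{-1}B$ has full column rank. After an invertible linear change of the variables $K$, the entries of $D$ are therefore among the independent variables. With a further variable $\lambda$, the entries of $\lambda I-D$ are also part of a system of independent linear coordinates.

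The determinant of a matrix of independent indeterminates is irreducible. Hence $\chi(\lambda)=\det(\lambda I-D)$ is irreducible in $\mathbb R[K,\lambda]$. It is monic in $\lambda$, so Gauss's lemma [11] makes it irreducible over the field $\mathbb F=\mathbb R(K)$ of rational functions.

By the Cayley–Hamilton theorem, the columns of $\operatorname{Kr}(D^\top,g)$ span a nonzero $D^\top$-invariant subspace of $\mathbb F^{d_u}$. The characteristic polynomial of the restriction of $D^\top$ to this subspace divides $\chi$. The subspace is therefore all of $\mathbb F^{d_u}$. ∎

**Lemma A.3.** *If $f$ is a nonzero polynomial, then the positive definite pairs $(Q,R)$ whose LQR gain satisfies $f(K)=0$ form a null set.*

*Proof.* On pairs of symmetric matrices $(P,S)$ with $S$ invertible, not necessarily definite, define $\mathcal K(P,S)=-S^{-1}B^\top PA$. We first show that $\mathcal K$ is onto.

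Fix $K$ and put $D=D(K)$. Every real square matrix is similar to its transpose through a real symmetric matrix [21]. So there is an invertible symmetric $S$ with $SD=D^\top S$. Put $Y=-SKA^{-1}$, so that $YB=SD$ is symmetric. The matrix
$$P=(B^+)^\top Y+Y^\top B^+-(B^+)^\top YBB^+$$
is symmetric and satisfies $B^\top P=Y$. Thus $\mathcal K(P,S)=K$.

It follows that $f\circ\mathcal K$ is a nonzero rational function, and its zero set $Z$ is null. By (2.1), every cost with $f(K)=0$ lies in the image of $Z$ under
$$(P,S)\longmapsto\big(P-A^\top PA+\mathcal K(P,S)^\top S\,\mathcal K(P,S),\ \ S-B^\top PB\big).$$
This is a smooth map between spaces of equal dimension, so that image is null. ∎

The set $\Psi$ is countable and independent of the cost. Apply Lemmas A.1–A.3 to its elements and their pairwise differences. Outside a single null set of costs, we obtain:

1. $n_\psi\ne n_{\psi'}$ for distinct $\psi,\psi'\in\Psi$;
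2. $\operatorname{Kr}(D^\top,g_\psi)$ is invertible for every $\psi\in\Psi$ that depends on the inputs.

Take a facet of $\mathcal O$ and a point $\bar x$ in its relative interior. Some constraint is tight at $\bar x$. Every such constraint defines the supporting hyperplane of that facet, with right-hand side one, so all have the same $n_\psi$. By property 1, exactly one is tight.

If this constraint depends on the inputs for some facet, property 2 gives regularity. Otherwise every facet inequality of $\mathcal O$ constrains $x_0$ alone and must hold for every feasible plan. Then $\mathcal X_0\subseteq\mathcal O$, and the reverse inclusion always holds. ∎

### A.3 Proof of Theorem 4.1

Both learners observe $n$ expert trajectories from independent initial states and return a positive definite $\hat S$. Safety and stability follow from Lemma 2.1.

**Part (a).** The trajectory from $x_0$ reveals the plan $z_t$ at each of its states $x_t$. Define
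$$C(x_0)=\big\{S=S^\top:\ \langle z_t,z-z_t\rangle_S\ge0\text{ for all }t\text{ and all }z\text{ with }(x_t,z)\in\mathcal C\big\}.$$
This set is closed and convex, and it contains $S^\star$. Each positive definite member reproduces the expert's trajectory from $x_0$. Let $\hat S$ be the unique minimizer of $\|S\|_F$ among the matrices $S\succeq I$ that lie in all $n$ sampled sets.

The sampled sets and the convex set $\{S\succeq I:\|S\|_F<\|\hat S\|_F\}$ have empty intersection. By Helly's theorem in $\mathbb R^p$, some subfamily of at most $p+1$ of them does too. It must include the last set, because the others all contain $S^\star$. Thus there are at most $p$ samples such that every subsample containing them has minimizer $\hat S$.

Take $n=2p\lceil(p\ln4+\ln(1/\beta))/(p\delta)\rceil$ and split the sample into $2p$ equal blocks. Then $\hat S$ is the minimizer for some union of $p$ blocks, and it lies in all the sets of the remaining blocks.

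For a fixed union, the minimizer is independent of the other $n/2$ samples. If its controller is not $(0,\delta)$-accurate, it lies in all of their sets with probability at most $e^{-\delta n/2}$. A union bound gives failure probability at most $4^pe^{-\delta n/2}\le\beta$.

**Part (b).** By a volume argument, $\Theta$ contains an $(\varepsilon/\Gamma)$-net in operator norm with at most $(1+2\kappa\Gamma/\varepsilon)^p$ points. Return a net point whose controller $\varepsilon$-imitates the expert from all sampled states. One exists by Lemma 2.1. A fixed point whose controller is not $(\varepsilon,\delta)$-accurate passes this test with probability at most $e^{-\delta n}$. A union bound over the net proves the claim. ∎

### A.4 Proof of Theorem 4.2

We hide $m^2$ independent angles in the cost. The constraints are designed so that a query can test only one candidate for one angle.

**The Costs:** Put
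$$\ell=\lfloor1/(2\delta)\rfloor,\qquad M=\ell\tau\ge32,\qquad \rho=\frac1{2m},\qquad c=\rho\cos(2\pi/M).$$
For $\theta\in\mathbb Z_M$, let $\omega_\theta\in\mathbb R^2$ be the unit vector at angle $2\pi\theta/M$. Write the first $3m$ coordinates of $u$ as $\xi_1,\dots,\xi_m\in\mathbb R$ and $\zeta_1,\dots,\zeta_m\in\mathbb R^2$. For $\sigma\in\mathbb Z_M^{m\times m}$, define the symmetric matrix $S_\sigma$ by
$$u^\top S_\sigma u=2\|u\|^2-4\rho\sum_{i,j}\xi_i\langle\omega_{\sigma_{ij}},\zeta_j\rangle .$$
The sum has absolute value at most $m\|\xi\|\|\zeta\|\le m\|u\|^2/2$. Hence $I\preceq S_\sigma\preceq3I$.

**The Tests:** A *cell* is a pair $(i,j)$. A *test* is a triple $k=(i,j,\theta)$, and it is *positive* if $\sigma_{ij}=\theta$. For $s\in[0,1]$, let $\bar u_k(s)$ have $\xi_i=1+cs$, $\zeta_j=s\omega_\theta$, and all other coordinates zero. Then $\|\bar u_k(s)\|\ge1$ and $\|\bar u_k(s)\|_1\le3$. With $\chi=\langle\omega_\theta,\omega_{\sigma_{ij}}\rangle$,
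$$\tfrac12\|\bar u_k(s)\|_{S_\sigma}^2=1+2s(c-\rho\chi)+s^2(1+c^2-2\rho c\chi).$$
The quadratic coefficient is positive. For a negative test we have $\rho\chi\le c$, so the minimizer over $[0,1]$ is $s_k=0$. For a positive test it is
$$s_k=s^\star:=\frac{\rho-c}{1-\rho^2+(\rho-c)^2}.$$
The denominator lies in $[3/4,1]$. Therefore $s^\star<1$ and
$$s^\star\ge\rho-c=2\rho\sin^2(\pi/M)\ge\frac4{mM^2}>2\varepsilon. \tag{A.1}$$
Both $s_k$ and the minimum norm $\nu_k=\|\bar u_k(s_k)\|_{S_\sigma}\ge1$ depend on $\sigma$ only through whether $k$ is positive.

Let $\mathcal Z_k$ be the cone generated by the segment $\bar u_k([0,1])$. Define
$$h_k(u)=\xi_i-c\langle\omega_\theta,\zeta_j\rangle,\qquad \phi_k(u)=h_k(u)-3\operatorname{dist}_1(u,\mathcal Z_k),$$
where $\operatorname{dist}_1$ is the $\ell_1$ distance. The function $\phi_k$ is concave and piecewise linear. Also $h_k=1$ on the segment, $|h_k(u)|\le\|u\|_1$, and $\phi_k(u)\ge-4\|u\|_1$.

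**Claim A.4.** *For $\alpha>0$, the minimizer of $\|u\|_{S_\sigma}$ subject to $\phi_k(u)\ge\alpha$ is $\alpha\bar u_k(s_k)$.*

*Proof.* This point is feasible. Let $u$ be any feasible point, and let $u'$ be an $\ell_1$-nearest point of $\mathcal Z_k$, at distance $e$. Then $h_k(u')\ge h_k(u)-e\ge\alpha+2e$, and $u'=h_k(u')\bar u_k(s)$ for some $s\in[0,1]$. Hence
$$\|u\|_{S_\sigma}\ge\nu_k(\alpha+2e)-\sqrt3\,e\ge\nu_k\alpha .$$
The minimizer is unique by strict convexity. ∎

**The Plant:** Divide the $M$ tests of each cell into $\ell$ ordered *chains* of length $\tau$. Assign distinct, equally spaced unit vectors of $\mathbb R^2$ to the $m^2\ell$ chains. If $k$ is the $t$-th test of its chain, let $\mu_k\in(\mathbb R^2)^\tau$ have the chain's vector in block $t$ and zeros elsewhere.

The polytope $\mathcal A=\operatorname{conv}\{\mu_k\}$ lies in the unit ball and has the origin in its interior. It is invariant under the shift $F$ that moves each block forward and discards the last. Put
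$$\alpha_k(a)=1-C(1-\langle\mu_k,a\rangle).$$
The $\mu_k$ are distinct unit vectors, so we can choose $C>1$ with $\alpha_k+\alpha_{k'}\le-12$ on $\mathcal A$ whenever $k\ne k'$. We also have $\alpha_k\le1$ on $\mathcal A$, $\alpha_k(\mu_k)=1$ and $\alpha_k(0)<0$.

The state is $x=(a,b,w)\in\mathbb R^{2\tau}\times\mathbb R^{2\tau}\times\mathbb R^{d_u}$, with dynamics
$$a_{t+1}=Fa_t,\qquad b_{t+1}=a_t,\qquad w_{t+1}=u_t .$$
Take $\mathcal U=\{\|u\|_1\le3\}$ and
$$\mathcal X=\{(a,b,w)\in\mathcal A\times\mathcal A\times\mathcal U:\ \phi_k(w)\ge\alpha_k(b)\text{ for all }k\}.$$
Both are polytopes with the origin in their interiors.

Let $Q=I/2$ and $R=S_\sigma-I/2$. The matrix $A$ is nilpotent, $AB=0$ and $B^\top A=0$. Thus (2.1) holds with $P=\sum_t(A^t)^\top QA^t$, $K=0$ and $S^\star=S_\sigma$. In particular, $P$ does not depend on $\sigma$. Let $\mathcal D$ be uniform on the states $(\mu_k,0,0)$ for which $k$ is the first test of a chain.

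**The Expert:** Since $F^\tau=0$ and $N=\tau$, the MPC problem separates over time. Its $t$-th input minimizes $\|u\|_{S_\sigma}$ over $u\in\mathcal U$, subject to $\phi_k(u)\ge\alpha_k(F^ta)$ for all $k$.

If all right-hand sides are nonpositive, the minimizer is zero. Otherwise exactly one of them, say $\alpha=\alpha_k(F^ta)$, lies in $(0,1]$, and the others are below $-12$. The point $\alpha\bar u_k(s_k)$ belongs to $\mathcal U$, so $\phi_{k'}\ge-12$ there for every $k'$. By Claim A.4, it is the minimizer.

Consequently, the expert follows its plans and reaches $\mathcal O$ within $\tau$ steps. Its input at any feasible state is determined by the outcome of at most one test, and the state determines which test that is. Its full plan and optimal value are determined by at most $\tau$ tests.

**Counting Tests:** Draw $\sigma$ uniformly, and consider a learner that makes at most $q$ tests. Call a cell *solved* if the output controller $\varepsilon$-imitates the expert from the start of each of the cell's chains.

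The expert's inputs on these chains depend only on $\sigma_{ij}$. By (A.1), a given output solves the cell for at most one value of $\sigma_{ij}$. For each cell, append a test of that value if it exists. There are now at most $q+m^2$ tests, and every solved cell has had a positive test. Discard repeated tests, and tests made in a cell after its positive one.

Call a test *early* if fewer than $M/2$ tests in its cell precede it. Given the past, $\sigma_{ij}$ is uniform on its untested values, so an early test is positive with probability at most $2/M$. At most $2(q+m^2)/M$ cells receive a test that is not early. Hence
$$\mathbb E[\text{number of solved cells}]\le\frac{4(q+m^2)}M .$$

Each unsolved cell contributes failure probability at least $1/(m^2\ell)$ under $\mathcal D$. An $(\varepsilon,\delta)$-accurate controller therefore leaves at most $\delta\ell m^2\le m^2/2$ cells unsolved. If the learner succeeds with probability at least $1/2$, the expectation above is at least $m^2/4$. Using $M\ge32$ and $\ell\ge1/(4\delta)$, we obtain
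$$q\ge\frac{m^2M}{16}-m^2\ge\frac{m^2M}{32}\ge\frac{m^2\tau}{128\,\delta}.$$
An ordinary query is simulated by one test, and a query with plan and value by $\tau$ tests. This proves both bounds.

Finally, consider any trajectory with finite cost that satisfies the constraints. Each input $u_t$ lies in the convex set over which the expert's input $u_t^\star$ minimizes $\|\cdot\|_{S_\sigma}^2$. By (2.2), its cost gap is
$$\sum_t\big(\|u_t\|_{S_\sigma}^2-\|u_t^\star\|_{S_\sigma}^2\big)\ge\sum_t\|u_t-u_t^\star\|^2 .$$
A gap of at most $\varepsilon^2$ thus implies $\varepsilon$-imitation, which proves the last assertion. ∎
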